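\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\BPB}{\mathrm{BPB}}
\newcommand{\hj}{\widehat{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Optimal Trade-off between Batches, Sampling Cost and Simple Regret in Batched Bernoulli Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study best arm identification among $K$ Bernoulli arms, with $R$ batches and at most one pull per arm in a batch. The means are drawn from a prior that has mass of order $x^b$ within distance $x$ of one. Cao, He, Jiang, Xu and Yuan gave upper bounds for peer-independent policies, which treat each arm separately, and asked how much this restriction loses. We determine the minimal sampling cost for a given Bayesian simple regret, with and without the restriction, up to constants that depend only on the prior. For $b\ge1$ we find the optimal regret with its exact constant as $K,R\to\infty$, and show that peer-independence loses nothing against elimination policies or against arbitrary policies with a hard budget. For example, with the uniform prior, $K\gg R$ and $LR\log R$ pulls, the optimal regret is asymptotic to $1/\{R(1-e^{-L})\}$. For $b<1$ peer-independence is strictly suboptimal, and we compute its exact price as the regret approaches its floor $b/R$.
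\end{abstract}

\section{Introduction}\label{sec:intro}

In best arm identification (BAI), a learner samples the arms of a multi-armed bandit and is judged only by the arm that it recommends at the end \citep{BMS09,ABM10}. Consider $K$ Bernoulli arms whose means $\mu_1,\dots,\mu_K$ are drawn independently from a known prior $\pi$. Write $\mu^*$ for the largest mean, $\hj$ for the recommended arm and $T$ for the number of pulls, or \emph{total sampling cost}. The \emph{Bayesian simple regret} is $\BSR=\E(\mu^*-\mu_{\hj})$, and the Bayesian probability of recommending the best arm is $\BPB=\Prob(\mu_{\hj}=\mu^*)$.

When feedback is slow, arms have to be tested in parallel. In the $(K,1)$-batch setting there are $R$ batches, and each arm can be pulled at most once per batch. Thus $R$ limits what can be learned about one arm, while $T$ limits how many arms can be examined.

\citet{Cao23} studied this setting for large $K$. Their two-stage algorithm LP2S is \emph{peer-independent}: whether an arm is pulled again depends only on its own record. For a $\mathrm{Beta}(a,b)$ prior, with $L$ expected survivors of the first stage, they bound its expected cost by $O(Lh_b(R))$, where
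\begin{equation}\label{eq:hb}
h_b(x)=\begin{cases}x,&0<b<1,\\ x\log(ex),&b=1,\\ x^b,&b>1.\end{cases}
\end{equation}
Their Theorems 3 and 4 give, with $2R$ batches,
\[
\BSR\le 1-\mu_0+C_1\sqrt{(\log L)/R}+C_2e^{-(1-\delta_0)L}
\qquad\text{and}\qquad \BSR\le 1-\delta_0+e^{-L},
\]
whenever the corresponding linear program with parameters $\mu_0,\delta_0$ is feasible. These bounds can be of order $1/R$ only if $L\gtrsim\log R$. No lower bound is given, and the gap between peer-independent and peer-dependent policies is left as an open problem.

We find the optimal trade-off, and with it this gap, for priors with a polynomial tail at one.

\smallskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item[1)] We prove a non-asymptotic lower bound for adaptive policies that is valid for every prior (Theorem~\ref{thm:basic}).
\item[2)] We determine the minimal expected cost of regret $\epsilon$ up to constants, uniformly in $K$, $R$ and $\epsilon$ (Theorem~\ref{thm:cost}). For the uniform prior and $n=\min(K,1/\epsilon)$, it is of order $n\log n+\sqrt{n/\epsilon}$ in general and $n\log n+1/\epsilon$ for peer-independent policies. In both cases order $1/\epsilon$ batches are necessary and sufficient. For general $b$ there are phase transitions at $b=1$ and $b=1/6$.
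\item[3)] For $b\ge1$ we find the optimal regret, with its exact constant, at the cost scale $h_b(R)$ of LP2S (Theorem~\ref{thm:exact}). It is of order $1/R$ already for constant $L$, and a peer-independent policy attains it.
\item[4)] For every $b>0$ we find the exact exponential rate at which the regret approaches its floor as the budget grows (Theorem~\ref{thm:exponent}). Peer-independent policies attain this rate if and only if $b\ge1$.
\end{enumerate}

\subsection{Related Work}

\textbf{Batched BAI.} \citet{Jun16}, \citet{Agarwal17} and \citet{Than21} give frequentist guarantees under batch or round constraints. The last two allow many pulls of one arm in a round, so there the number of rounds restricts adaptivity but not the attainable accuracy. The closest work is \citet{Cao23}, whose model and policy classes we use.

\noindent\textbf{Bayesian BAI.} For fixed $K$ and a fixed budget, \citet{Komiyama24} show that the optimal $\BSR$ is of order $1/T$. \citet{Jang24}, \citet{Huang26} and \citet{Russo26} study the expected cost of a given Bayesian error probability. The rates in this line of work concern a fixed number of arms without a batch limit. Our Lemma~\ref{lem:swap} uses the device of swapping the two best arms, as in \citet{Komiyama24}, \citet{Jang24} and \citet{Russo26}. Confidence levels that decrease towards the horizon appear in \citet{Lai87} and, with geometric checkpoints, in \citet{Russo26}. The exponent $1/2$ in $\sqrt{n/\epsilon}$ is the one familiar from sequentially testing the sign of a normal mean \citep{Chernoff61}. LP relaxations give constant-factor approximations to the expected reward of the recommended arm \citep{GM07,Guha26}, which do not control a regret that tends to zero.

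\noindent\textbf{Many-armed bandits.} Discarding an arm at its first failure is a classical rule \citep{Berry97}, and \citet{Cao23} use it to prove their cost bound. Exact constants are known for \emph{cumulative} regret \citep{Bonald13,Chan18}. For simple regret with rewards in $[0,1]$ and top mean one, \citet{CV15} obtain the rate $\max(T^{-1},T^{-1/b})$ up to logarithmic factors, without a batch limit. For Bernoulli arms, a known prior and $b\ge1$, Corollary~\ref{cor:seq} gives the exact asymptotics. The potential in the proof of Theorem~\ref{thm:basic} is in the spirit of the grade of \citet{DTW03}, which \citet{CK14} applied to finding a biased coin. Table~\ref{tab:lit} summarizes the results on simple regret.

\begin{table}[h]\centering\small
\begin{tabular}{|lccl|}\hline
\textbf{Article}&\textbf{Batch limit}&\textbf{Many arms}&\textbf{Lower bound matches}\\\hline
\citet{CV15}&no&yes&up to logarithms\\
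\citet{Komiyama24}&no&no&up to a constant\\
\citet{Cao23}&yes&yes&none given\\
This paper&yes&yes&in rate (Thm.~\ref{thm:cost}), exactly (Thm.~\ref{thm:exact})\\\hline
\end{tabular}
\caption{Simple regret when the means are drawn from a prior.}\label{tab:lit}
\end{table}

\section{Framework and Algorithms}\label{sec:framework}

\subsection{Problem Setup}

Let $\theta_j=1-\mu_j$ be the failure probability of arm $j$, let $F$ be its c.d.f., and let $\theta_*=\min_j\theta_j$. Then $\BSR=\E\theta_{\hj}-\E\theta_*$. We generate the rewards in advance. Arm $j$ has a \emph{row} of $R$ conditionally independent $\mathrm{Bernoulli}(\mu_j)$ entries, and its $i$th pull reveals the $i$th entry. Let $X_j(r)$ be the number of failures (zeros) among the first $r$ entries, whether revealed or not. Define
\[
m_r=\E\mu^r,\qquad \sigma(r)=\sum_{i=0}^{r-1}m_i,\qquad h(r)=\sigma(r)/m_r .
\]
Pulling an arm until its first failure, but at most $r$ times, costs $\sigma(r)$ on average. So $h(r)$ is the cost of this rule per run of $r$ successes. Up to a shift of the summation index, $h$ is the quantity in Theorem 2 of \citet{Cao23}.

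We use two forms of the tail condition.

\begin{assumption}\label{as:tail}
$F(x)\sim Ax^b$ as $x\downarrow0$, for some $A,b>0$.
\end{assumption}

\begin{assumption}\label{as:density}
$F$ has a density $f$ such that $f(x)\le Cx^{b-1}$ on $(0,1)$ and $f(x)\ge cx^{b-1}$ on $(0,x_0]$, for some $b,c,C,x_0>0$.
\end{assumption}

Every $\mathrm{Beta}(a,b)$ prior satisfies Assumption~\ref{as:tail}, and it satisfies Assumption~\ref{as:density} if $a\ge1$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $\pi$. Either assumption gives $F(x)\asymp x^b$ on $(0,1]$, and hence, for $r,N\ge1$,
\begin{equation}\label{eq:orders}
m_r\asymp r^{-b},\qquad h(r)\asymp h_b(r),\qquad \E\min_{j\le N}\theta_j\lesssim N^{-1/b}.
\end{equation}

\subsection{Three Classes of Policies}

\begin{itemize}
\item A \emph{general} policy (class ``all'') chooses the set of arms in each of the $R$ batches from the history and independent randomness. Arms may be started late, paused and resumed.
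\item A \emph{peer-dependent elimination} policy (class ``dep'') is a general policy in which each batch is a subset of the previous one.
\item A \emph{peer-independent} policy (class ``ind'') is an elimination policy in which each arm is continued according to its own independent coin. The probability of continuing is a common function of the arm's numbers of pulls and failures.
\end{itemize}
The last two classes correspond to OPT-dep and OPT-ind in \citet{Cao23}. In all classes batches may be empty, and the learner may recommend any arm on the basis of all the data. A budget $T_0$ is \emph{expected} if we require $\E T\le T_0$, and \emph{hard} if we require $T\le T_0$ almost surely.

\subsection{Two Algorithms}

Algorithm~\ref{alg:screen} is meant for the case in which arms are plentiful. With $J=1$ it is peer-independent and has the two-stage shape of LP2S, although no linear program is solved. With $J>1$, which we use only for $g=R$, it also caps the number of survivors. Put
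\[
\phi(t)=\frac1{-\log(1-t^b)},\qquad 0<t<1 .
\]

\begin{algorithm}[h]
\caption{Screening, with parameters $\ell>0$ and integers $g\le R$, $J\ge1$}\label{alg:screen}
\begin{enumerate}
\item Activate each arm independently with probability $\lambda=\min\{1,\ell/(Km_R)\}$.
\item In batches $1,\dots,g$, pull all active arms and eliminate those that fail. After batch $r_i=\lceil iR/J\rceil$, for $1\le i<J$, keep at most $N_i=\lceil\ell\phi(i/J)\rceil$ active arms, namely those with the smallest indices.
\item In batches $g+1,\dots,R$, pull all arms that are still active.
\item Recommend an arm with the largest posterior mean.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:race} also handles the case in which the best few arms must be told apart. The parameter $n$ is the inverse of the typical size of $\theta_*$. Rule (a) uses only the arm's own record. Rule (b) compares the arm with the leader, at a confidence level that depends on the leader's record. It eliminates all arms once $1+X_{\min}\le y_r$.

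\begin{algorithm}[h]
\caption{Racing, with parameters $n\ge1$, a power of two $H\in[n,R]$, and $S\ge H/n$}\label{alg:race}
\begin{enumerate}
\item Start with a given set of active arms, and pull every active arm in each batch. Let $\gamma=1/(8b)$, $k_0=\lceil16b(b+2)\rceil$ and $\nu=2b+1$.
\item After each batch $r\in\{1,2,4,\dots,H\}$, called a \emph{checkpoint}, set
\[
s=r/n,\qquad t_r=s(H/r)^\gamma,\qquad y_r=s^4/S^3 .
\]
The \emph{leader} is an active arm with the fewest failures, and $X_{\min}$ is their number. Eliminate each active arm $j$ for which
\begin{enumerate}
\item[(a)] $X_j(r)\ge k_0+t_r$, or
\item[(b)] (dependent version only) $\big(\sqrt{X_j(r)}-\sqrt{X_{\min}}\big)^2\ge16\nu\log\{(1+X_{\min})/y_r\}$.
\end{enumerate}
\item Stop and recommend the leader if $r=H$, if no arm remains, or (dependent version only) if just one arm remains.
\end{enumerate}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

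\subsection{A Property of All Policies}

Call an arm \emph{$g$-qualified} if it has been pulled at least $g$ times and its first $g$ pulls were successes. The next theorem says that no policy produces such arms more cheaply than the first-failure rule. This limits the quality of the recommendation.

\begin{theorem}\label{thm:basic}
Let $\pi$ be any prior with $m_1>0$, and let $1\le g\le R$. Let ``good'' be any measurable property of an arm's mean and row. Put $p=\Prob(j\text{ is good})$ and $p_1=\Prob(j\text{ is good},\,X_j(g)\ge1)$.
\begin{enumerate}
\item[(i)] Under every policy, the expected number of $g$-qualified arms is at most $\E T/h(g)$.
\item[(ii)] Under every policy, $\Prob(\hj\text{ is good})\le p/m_g+\{p/\sigma(g)+p_1\}\E T$.
\item[(iii)] Let $p<m_g/2$. Under every elimination policy with expected budget $T_0$, and every general policy with hard budget $T_0$,
\[
\Prob(\hj\text{ is not good})\ge\exp\Big\{-\frac{pT_0}{\sigma(g)(1-2p/m_g)}\Big\}-\frac p{m_g}-p_1T_0 .
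\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:basic} contains the proof.

\subsection{Total Sampling Cost}

Let $T_{\rm all}(\epsilon)\le T_{\rm dep}(\epsilon)\le T_{\rm ind}(\epsilon)$ be the infima of $\E T$ over the policies in each class that satisfy $\BSR\le\epsilon$. For $\rho\ge1$ define
\[
\psi(\rho)=\begin{cases}\rho^{1/2},&b>1/6,\\ \rho^{1/2}\log^{3/2}(e\rho),&b=1/6,\\ \rho^{(1-2b)/(1+2b)},&b<1/6.\end{cases}
\]

\begin{theorem}\label{thm:cost}
Under Assumption~\ref{as:density} there are $c_1,C_1>0$, depending only on $\pi$, such that the following holds for all $K\ge2$ and $R\ge1$. Every policy has $\BSR\ge c_1/R$. If $C_1/R\le\epsilon\le c_1$ and $n=\min(K^{1/b},1/\epsilon)$, then
\[
T_{\rm all}(\epsilon)\asymp T_{\rm dep}(\epsilon)\asymp h_b(n)+n\,\psi\Big(\frac1{n\epsilon}\Big),
\qquad
T_{\rm ind}(\epsilon)\asymp h_b(n)+\frac1\epsilon .
\]
Algorithm~\ref{alg:race} attains both orders.
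\end{theorem}

The term $h_b(n)$ pays for finding arms within $O(1/n)$ of one, and the second term pays for choosing among them. Only the second depends on the class of policies. A peer-independent policy cannot see whether the top two arms are nearly tied, so it must always sample as if they were.

Since $h_b(n)\ge n$ and $\psi(\rho)=o(\rho)$ as $\rho\to\infty$, we get the following corollary.

\begin{coro}\label{cor:gap}
In the range of Theorem~\ref{thm:cost}, the ratio $T_{\rm ind}/T_{\rm all}$ stays bounded along a sequence of triples $(K,R,\epsilon)$ if and only if $1/\epsilon=O(h_b(K^{1/b}))$. In particular it is bounded whenever $R=O(K)$.
\end{coro}

Theorem~\ref{thm:cost} is proved in Appendix~\ref{app:cost}.

\subsection{Regret and Confidence}

We now turn to exact constants, in the regime
\begin{equation}\label{eq:regime}
R\to\infty,\qquad T_0/h(R)\to L\in(0,\infty),\qquad Km_R\to\Lambda\in(0,\infty].
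\end{equation}
Here $\Lambda$ is the expected number of rows without a failure, and $L$ is the number of such rows that the budget can uncover. Let $B_k=\binom{b+k}{k}=\Gamma(b+k+1)/\{\Gamma(b+1)\,k!\}$.

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{as:tail} holds with $b\ge1$ and that \eqref{eq:regime} holds. Let $\BSR^*$ be the infimum of $\BSR$ over any one of the following sets:
\begin{enumerate}
\item[(i)] peer-independent policies with expected budget $T_0$;
\item[(ii)] peer-dependent elimination policies with expected budget $T_0$;
\item[(iii)] general policies with hard budget $T_0$.
\end{enumerate}
Then
\[
R\cdot\BSR^*\longrightarrow b+\sum_{k=0}^\infty e^{-\min(L,\Lambda)B_k}-\Gamma\Big(1+\frac1b\Big)\Big\{\frac{\Gamma(b+1)}{\Lambda}\Big\}^{1/b}.
\]
\end{theorem}

For the uniform prior, $h(R)\sim R\log R$, $\Lambda=\lim K/R$, and the limit equals
\[
\frac1{1-e^{-\min(L,\Lambda)}}-\frac1\Lambda .
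\]
The optimum is approached by Algorithm~\ref{alg:screen} with $J=1$ and $g=o(R)$. If the batch limit is removed, we obtain the exact constant for infinitely many Bernoulli arms.

\begin{coro}\label{cor:seq}
Suppose that Assumption~\ref{as:tail} holds with $b\ge1$. Let $T_0\to\infty$ through integers, with $K/T_0\to\infty$ and $h(R)/T_0\to\infty$. This includes fully sequential sampling, $R=T_0$. Then for each set of policies in Theorem~\ref{thm:exact},
\[
\BSR^*\sim\Gamma\Big(1+\frac1b\Big)\Big\{\frac{\sigma(T_0)}{AT_0}\Big\}^{1/b}.
\]
For $b=1$ this reads $\BSR^*\sim(\log T_0)/T_0$.
\end{coro}

When $\Lambda=\infty$, no budget brings the regret below $(b-o(1))/R$. The next theorem gives the rate of approach to this floor. It covers every $b>0$, and also general policies with an expected budget. Define
\[
\kappa_b=1\quad(b\ge1),\qquad \kappa_b=\Big\{(1-b)\int_0^1\frac{dt}{-\log(1-t^b)}\Big\}^{-1}\quad(b<1).
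\]

\begin{theorem}\label{thm:exponent}
Suppose that Assumption~\ref{as:tail} holds. Let $\BSR^*$ be the infimum of $\BSR$ over one of the three classes, with expected budget $T_0$. Put $\kappa=1$ for the class ind, and $\kappa=\kappa_b$ for the classes dep and all. For every $\eta>0$ there is $L_0$ such that, under \eqref{eq:regime} with $L\ge L_0$ and $\Lambda=\infty$,
\[
e^{-(\kappa+\eta)L}\le\liminf\,(R\cdot\BSR^*-b)\le\limsup\,(R\cdot\BSR^*-b)\le e^{-(\kappa-\eta)L}.
\]
\end{theorem}

For $b<1$ we have $\kappa_b>1$, because $-\log(1-u)>u$. Near the floor, a peer-independent policy therefore needs asymptotically $\kappa_b$ times as many pulls as the best policy. For example, $\kappa_{1/2}=1/\log2\approx1.44$.

Finally we consider exact identification. The bound on $1-\BPB$ in Theorem 5 of \citet{Cao23} tends to zero only if $R\gg K^4$. Under Assumption~\ref{as:density} the true threshold is $K^{1/b}$.

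\begin{coro}\label{cor:bpb}
Suppose that Assumption~\ref{as:density} holds with $b\ge1$, and let $K\ge2$ and $R\ge K^{1/b}$. In each of the three classes, the infimum of $1-\BPB$ is of order $\sqrt{K^{1/b}/R}$.
\end{coro}

The results of this subsection are proved in Appendix~\ref{app:regret}.

\section{Conclusion}

For priors with a polynomial tail at one, we have determined how the regret, the sampling cost and the number of batches constrain each other, and what is lost by ignoring the other arms. The loss is at most a constant factor in cost when $R=O(K)$. In the regime \eqref{eq:regime} there is asymptotically no loss against elimination policies if $b\ge1$, whereas for $b<1$ the loss near the floor is the factor $\kappa_b>1$. The loss is unbounded once $1/\epsilon\gg h_b(K^{1/b})$.

Some questions remain. For $b<1$, and for general policies with an expected budget, we have found the order and the exponent as $L\to\infty$, but not the constant at a fixed $L$. Our algorithms use the tail of the prior. Priors whose support ends below one, and rewards other than Bernoulli, are not covered by Theorems~\ref{thm:cost}--\ref{thm:exponent}.

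\appendix

\section{Proof of Theorem \ref{thm:basic}}\label{app:basic}

Two standard facts are used in all the proofs. First, given the history, the pairs formed by $\theta_j$ and row $j$ are independent over $j$. Each has its prior law conditioned on its revealed entries. Second, by monotonicity of likelihood ratios, the posterior of $\theta$ after $k$ failures in $r$ pulls is stochastically increasing in $k$ and decreasing in $r$. We write $\bar\theta(r,k)$ for its mean.

\begin{proof}
Reveal the pulls of each batch one at a time. Say that an arm is in \emph{state} $r$, for $0\le r<g$, if it has had $r$ pulls and no failure. Its next pull succeeds with probability $m_{r+1}/m_r$. The function $h$ is increasing, $h(0)=0$, and
\begin{equation}\label{eq:potential}
\frac{m_{r+1}}{m_r}\,h(r+1)=h(r)+1 .
\end{equation}

(i) Give potential $h(r)$ to an arm in state $r$, potential $h(g)$ to a $g$-qualified arm, and potential $0$ to any other arm. The total potential starts at $0$. By \eqref{eq:potential}, each pull raises its conditional expectation by $1$ or by $0$. So the final number $Q$ of $g$-qualified arms satisfies $h(g)\E Q\le\E T$.

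(ii) Let $p'=\Prob(j\text{ is good}\mid X_j(g)=0)\le p/m_g$ and $\alpha=p'/h(g)\le p/\sigma(g)$. If $\hj$ is good, one of the following events occurs.
\begin{itemize}
\item[$E_1$:] Some $g$-qualified arm is good.
\item[$E_2$:] The arm $\hj$ is good and ends in a state $r<g$.
\item[$E_3$:] Some arm that has been pulled is good and has $X_j(g)\ge1$.
\end{itemize}
At the moment when an arm qualifies, it is good with conditional probability $p'$. Hence $\Prob(E_1)\le p'\E Q\le\alpha\E T$. An arm in state $r$ is good with conditional probability at most $p/m_r$, so $\Prob(E_2)\le p/m_g$. Just before its first pull, an arm has the property in $E_3$ with conditional probability $p_1$, so $\Prob(E_3)\le p_1\E T$.

(iii) Since $\alpha\le p'\le p/m_g$, it suffices to show that $\Prob(E_1^c)\ge\exp\{-\alpha T_0/(1-p'-\alpha)\}$. We use $1-u\ge e^{-u/(1-u)}$ for $0\le u<1$.

Under an elimination policy, the qualified arms are known after batch $g$. At that time they are good independently with probability $p'$. Jensen's inequality and (i) give
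\[
\Prob(E_1^c)=\E(1-p')^Q\ge(1-p')^{T_0/h(g)}\ge\exp\{-\alpha T_0/(1-p')\}.
\]

For a hard budget, enlarge the filtration by disclosing whether an arm is good when it qualifies. Let $W_t$ be a product over the arms, evaluated after $t$ pulls and frozen when sampling ends. An arm in state $r$ has the factor $1-\alpha h(r)\in[1-p',1]$, a good qualified arm has the factor $0$, and any other arm has the factor $1$.

By \eqref{eq:potential}, pulling an arm in state $r$ lowers the conditional expectation of its factor by exactly $\alpha$. This includes $r=g-1$, because $\alpha h(g)=p'$. Other pulls change nothing. Therefore $\E W_{t+1}\ge\{1-\alpha/(1-p')\}\E W_t$. As $W_0=1$ and $W_{\lfloor T_0\rfloor}\le\one_{E_1^c}$,
\[
\Prob(E_1^c)\ge\{1-\alpha/(1-p')\}^{T_0}\ge\exp\{-\alpha T_0/(1-p'-\alpha)\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}

Assumption~\ref{as:density} is in force, and we write $n_K=K^{1/b}$. For $S\ge1$ let
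\[
\Psi(S)=\begin{cases}1,&b>1/6,\\ \log(eS),&b=1/6,\\ S^{(1-6b)/4},&b<1/6.\end{cases}
\]
The function $S/\Psi(S)$ increases continuously from $1$ to $\infty$, and
\begin{equation}\label{eq:invert}
S/\Psi(S)=v\quad\Longrightarrow\quad S\ge v\ \text{ and }\ \sqrt S\,\Psi(S)\asymp\psi(v).
\end{equation}

\begin{lemma}\label{lem:race}
Run Algorithm~\ref{alg:race} on $N\ge2$ arms, where $n^b/2\le N\le2n^b$, and measure the regret against the best of these arms. The independent version satisfies
\[
\BSR\lesssim1/H,\qquad \E T\lesssim h_b(n)+H,
\]
and the dependent version satisfies
\[
\BSR\lesssim\frac1H+\frac{\Psi(S)}{nS},\qquad \E T\lesssim h_b(n)+n\sqrt S\,\Psi(S).
\]
\end{lemma}

\begin{proof}
Sums over $r$ run over checkpoints, and $s=r/n\le S$. For a fixed $\chi$ with $6b-1+4\chi>0$,
\begin{equation}\label{eq:dyadic}
\sum_r(s/S)^{6b-1}\min(1,y_r)^\chi\lesssim\Psi(S).
\end{equation}
Indeed, $y_r\ge1$ means $s\ge S^{3/4}$, and these terms sum to $O(\Psi(S))$. The others form an increasing geometric series, whose terms are at most $S^{(1-6b)/4}\le\Psi(S)$.

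\medskip\noindent\emph{Step 1: reducing the regret to pairs of arms.}
Let $*$ be the best arm. At a checkpoint $r$, put
\[
U_j=\sqrt{r\theta_j},\qquad Z_j=\sqrt{X_j(r)},\qquad \zeta_j=|Z_j-U_j|+|Z_*-U_*| .
\]
The Chernoff exponent of a binomial variable with mean $v$, at a point $x$, is at least $x\log(x/v)-x+v\ge(\sqrt x-\sqrt v)^2$; compare \citet{Okamoto58}. Hence, given the means,
\begin{equation}\label{eq:zeta}
\Prob(\zeta_j\ge z)\le4e^{-z^2/4}.
\end{equation}

Suppose that $\hj\ne*$, and let $r$ be the last checkpoint that $*$ reaches. Both rules eliminate the arms whose failure count is at least some common threshold. So either $r=H$ or one of the rules eliminates $*$ at $r$. Also $Z_{\hj}\le Z_*$, because $\hj$ either is the leader at $r$ or survives $r$.

For every $j$ with $Z_j\le Z_*$ we have $(U_j-U_*)+(Z_*-Z_j)\le\zeta_j$, and both brackets are nonnegative. Among the arms $j\ne*$ with $Z_j\le Z_*$, choose one with the largest $\zeta_j$. Then
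\[
U_j-U_*\le\zeta_j,\qquad U_{\hj}-U_*\le\zeta_j,\qquad Z_*-\sqrt{X_{\min}}\le\zeta_j .
\]
The second inequality gives $\theta_{\hj}-\theta_*\le(1+U_*)(1+\zeta_j)^2/r$. The first gives
\[
1\le e^{\zeta_j^2/16}\,e^{-(U_j-U_*)^2/16}.
\]

If rule (b) eliminates $*$, then $1+X_{\min}\le y_re^{\zeta_j^2/(16\nu)}$. Since $U_*\le\sqrt{X_{\min}}+2\zeta_j$, we also have $1+U_*^2\le8(1+X_{\min})(1+\zeta_j^2)$. In this case, therefore,
\[
1\le\min\Big(1,\frac{y_r}{1+U_*^2}\Big)^\nu\,8^\nu(1+\zeta_j^2)^\nu e^{\zeta_j^2/16}.
\]
For rule (a), Markov's inequality for the $k_0$th factorial moment shows that, given the means, $\Prob(X_*(r)\ge k_0+t_r)\le(U_*^2/t_r)^{k_0}$.

Now sum over $r$ and $j\ne*$ and take expectations given the means, using the Cauchy--Schwarz inequality for rule (a). By \eqref{eq:zeta}, any fixed polynomial in $\zeta_j$ times $e^{\zeta_j^2/8}$ has bounded expectation. This yields
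\[
\BSR\lesssim\sum_r\frac1r\,\E\sum_{j\ne*}(1+U_*)\,\omega_r(U_*)\,e^{-(U_j-U_*)^2/16},
\]
where
\[
\omega_r(u)=\one_{\{r=H\}}+(u^2/t_r)^{k_0/2}+\min\{1,y_r/(1+u^2)\}^\nu .
\]
The last term of $\omega_r$ is absent for the independent version.

\medskip\noindent\emph{Step 2: integrating over the prior.}
The density of each $U_j$ is $O(r^{-b}u^{2b-1})$, and $Nr^{-b}\asymp s^{-b}$. The probability that $N-2$ given arms all have $U>u$ is $O(e^{-c(u^2/s)^b})$. Moreover $\int_u^\infty v^{2b-1}e^{-(v-u)^2/16}\,dv\lesssim(1+u)^{2b-1}$. Thus
\begin{equation}\label{eq:integral}
\BSR\lesssim\sum_r\frac{s^{-2b}}r\int_0^\infty u^{2b-1}(1+u)^{2b}\,\omega_r(u)\,e^{-c(u^2/s)^b}\,du .
\end{equation}
For each fixed $k\ge0$, rescaling $u$ by $\sqrt s$ and using $n\le H$ gives
\[
s^{-2b}\int_0^\infty u^{2b-1}(1+u)^{2b}(u^2/s)^ke^{-c(u^2/s)^b}\,du\lesssim1+s^{-b}\lesssim(H/r)^b .
\]
So the first term of $\omega_r$ contributes $O(1/H)$ to \eqref{eq:integral}. The second term is at most $(u^2/s)^{k_0/2}(r/H)^{b+2}$, and contributes $O(\sum_rr/H^2)=O(1/H)$.

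For the third term, drop the exponential. As $\nu=2b+1$, the integral is then $O(y_r^{2b}\min(1,y_r))$. Since $s^{-2b}y_r^{2b}/r=(s/S)^{6b-1}/(nS)$, the contribution is $O(\Psi(S)/(nS))$ by \eqref{eq:dyadic} with $\chi=1$. Both regret bounds follow.

\medskip\noindent\emph{Step 3: the cost under rule (a).}
Let $M_r$ be the number of arms that are pulled after checkpoint $r$, so that $T=N+\sum_{r<H}rM_r$. The upper bound on $f$ and the beta integral give
\begin{equation}\label{eq:counts}
N\,\Prob(X_j(r)=k)\lesssim N\,\frac{\Gamma(r+1)\Gamma(k+b)}{\Gamma(r+b+1)\Gamma(k+1)}\lesssim s^{-b}(k+1)^{b-1}.
\end{equation}
By rule (a), $\E M_r\lesssim s^{-b}(1+t_r)^b\lesssim s^{-b}+(H/r)^{1/8}$. Consequently
\[
N+\sum_{r<n}r\,\E M_r\lesssim h_b(n)+n(H/n)^{1/8},\qquad \sum_{r\ge n}r\,\E M_r\lesssim H .
\]
This proves the cost bound for the independent version. Since $H/n\le S$, only the checkpoints $r\ge n$ remain to be treated for the dependent version.

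\medskip\noindent\emph{Step 4: the cost under rule (b).}
Let $r\ge n$, so that $t_r\ge1$. If $M_r>0$, then the leader $i$ continues together with $M_r-1\ge M_r/2$ other arms $j$. With $k=X_i(r)+1$ and $w=\sqrt{16\nu\log(k/y_r)}$, each such pair satisfies
\[
y_r<k\le k_0+t_r+1,\qquad \sqrt{k-1}\le\sqrt{X_j(r)}<\sqrt{k-1}+w .
\]
This leaves at most $(1+w)^2\sqrt k$ values for $X_j(r)+1$, all of them in $[k,(1+w)^2k]$. For fixed $\eta>0$ we have $(1+w)^{2b+2}\lesssim(k/y_r)^\eta$. Summing over all ordered pairs of distinct arms, whose rows are independent, we get from \eqref{eq:counts}
\[
\E M_r\lesssim s^{-2b}y_r^{-\eta}\sum_{\max(1,y_r)\le k\le k_0+t_r+1}k^{2b-3/2+\eta}.
\]

If $b\ge1/4$, take $\eta=1/16$. The sum over $k$ is then at most a constant times $t_r^{2b-1/2+\eta}\le s^{2b-1/2+\eta}(S/s)^{1/4}$. Hence $r\,\E M_r\lesssim n\sqrt S\,(s/S)^{1/16}$, and these terms sum to $O(n\sqrt S)$.

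If $b<1/4$, take $\eta=\min(1/16,1/4-b)$ and $\chi=1/2-2b-\eta>0$. The sum over $k$ is $O(\max(1,y_r)^{-\chi})$, so
\[
r\,\E M_r\lesssim ns^{1-2b}y_r^{2b-1/2}\min(1,y_r)^\chi=n\sqrt S\,(s/S)^{6b-1}\min(1,y_r)^\chi .
\]
As $6b-1+4\chi=1-2b-4\eta>0$, the bound \eqref{eq:dyadic} completes the proof.
\end{proof}

For the lower bounds, fix $x_1\in(0,\min(x_0,1/2)]$ with $F(x_1)\le1/2$. For $x,d\in(0,1]$ put $z=xx_1/n_K$. Let $\cD=\cD(x,d)$ be the event that two of the $\theta_j$ lie in $(z/2,z]$, their distance lies in $[dz/8,dz/4]$, and all the others exceed $z$. Let $T_{\rm top}$ be the total number of pulls of the two best arms.

\begin{lemma}\label{lem:swap}
We have $\Prob(\cD)\asymp x^{2b}d$. Every policy satisfies at least one of the following.
\begin{enumerate}
\item[(I)] $\Prob(\theta_{\hj}\ne\theta_*\mid\cD)\ge1/4$, and hence $\E\{(\theta_{\hj}-\theta_*)\one_\cD\}\gtrsim x^{2b+1}d^2/n_K$.
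\item[(II)] $\E(T_{\rm top}\mid\cD)\ge2n_K/(xd^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Prob(\cD)\asymp K^2z^{2b}d\,\{1-F(z)\}^{K-2}\asymp x^{2b}d$, because $F(z)\le1/2$ and $KF(z)\lesssim1$.

For a parameter vector $\vartheta\in\cD$, let $\vartheta'$ be the vector with the two best arms exchanged. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/\{v(1-v)\}$, which is at most $d^2z/4$ for these two arms. By the chain rule, the divergence between the laws of the history under $\vartheta$ and $\vartheta'$ is at most $(d^2z/4)\E_\vartheta T_{\rm top}$. Let $\mathrm{err}(\vartheta)$ be the probability of missing the best arm. Pinsker's inequality gives
\[
1-\mathrm{err}(\vartheta)-\mathrm{err}(\vartheta')\le\sqrt{d^2z\,\E_\vartheta T_{\rm top}/8}.
\]
The exchange preserves the prior on $\cD$. Averaging over $\cD$ and applying Jensen's inequality, we see that $\E(T_{\rm top}\mid\cD)\ge2/(d^2z)$ if (I) fails.
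\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Put $\rho=1/(n\epsilon)\ge1$.

\medskip\noindent\emph{Upper bounds.}
Let $C_3\ge C_2\ge1$ be large constants, and let $C_1=2C_3$.

Suppose first that $n'=C_2/\epsilon\le n_K$. Activate each arm independently with probability $n'^b/K$, and run the independent version with parameters $n'$ and $H\in[n',2n')$. If no arm is activated, recommend arm 1. The number $N$ of activated arms meets the conditions of Lemma~\ref{lem:race} except with probability $2e^{-cn'^b}\lesssim1/n'$. By that lemma and \eqref{eq:orders}, $\BSR\le\E\theta_{\hj}\lesssim1/n'$, so $\BSR\le\epsilon$ for large $C_2$. The expected cost given $N$ is proportional to $N$, so $\E T\lesssim h_b(n')+n'\lesssim h_b(n)$.

Otherwise $n\le n_K\le C_2n$. Run Algorithm~\ref{alg:race} on all $K$ arms, with parameters $n_K$, $H\in[C_3/\epsilon,2C_3/\epsilon)$, and $S$ defined by $S/\Psi(S)=2C_3\rho$. Then $n_K\le H\le R$ and $S\ge H/n_K$. By Lemma~\ref{lem:race}, both versions have $\BSR\le\epsilon$ for large $C_3$. By the same lemma and \eqref{eq:invert}, their costs are as claimed.

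\medskip\noindent\emph{The regret floor.}
Suppose that $\BSR\le\epsilon\le c_2/n_K$ for a small constant $c_2$. Apply Lemma~\ref{lem:swap} with $x=1$ and $d=\sqrt{n_K\epsilon/c_2}$. Alternative (I) would give $\BSR\gtrsim\epsilon/c_2$, which is impossible for small $c_2$. Hence
\begin{equation}\label{eq:top}
\E(T_{\rm top}\mid\cD)\ge2c_2/\epsilon .
\end{equation}
As $T_{\rm top}\le2R$, every policy has $\BSR\gtrsim\min(1/n_K,1/R)$. Also $\E\{\theta(1-\theta)^R\}\gtrsim R^{-b-1}$, so that
\[
\BSR\ge\bar\theta(R,0)-\E\theta_*\ge c/R-C/n_K .
\]
The second bound applies when $n_K\ge2CR/c$ and the first applies otherwise. Together they give $\BSR\gtrsim1/R$.

\medskip\noindent\emph{The term $1/\epsilon$.}
Keep the setting of \eqref{eq:top}, and let the policy be peer-independent. Let $T_i$ be the number of pulls of arm $i$. The pair $(T_i,\theta_i)$ is independent of the other means. Given this pair, the probability that another $\theta_j$ lies in $(z/2,z]$ and within $dz/4$ of $\theta_i$ is $O(Kz^bd)=O(d)$. Therefore $\E(T_{\rm top}\one_\cD)\lesssim d\,\E T$. Since $\Prob(\cD)\asymp d$, \eqref{eq:top} gives $\E T\gtrsim1/\epsilon$.

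\medskip\noindent\emph{The term $n\psi(\rho)$.}
Let $S\ge1$. Apply Lemma~\ref{lem:swap} to each $x\in\{1,1/2,1/4,\dots\}$ with $x\ge S^{-3/4}$, taking $d=S^{-1/2}x^{-2/3}\le1$. Under either alternative,
\[
n_KS\,\E\{(\theta_{\hj}-\theta_*)\one_\cD\}+\frac{\E(T\one_\cD)}{n_K\sqrt S}\gtrsim x^{2b-1/3}.
\]
These events $\cD$ are disjoint. Summing over $x$ shows that every policy satisfies
\[
n_KS\cdot\BSR+\frac{\E T}{n_K\sqrt S}\ge c_3\Psi(S)
\]
for a constant $c_3>0$. Let $\rho_0=\max(2,1/c_2,2/c_3)$. If $\rho\ge\rho_0$, then $n=n_K$ and $\epsilon\le c_2/n_K$. Choosing $S/\Psi(S)=c_3\rho/2$ gives $\E T\gtrsim n\psi(\rho)$ by \eqref{eq:invert}. If $\rho<\rho_0$, both $n\psi(\rho)$ and $1/\epsilon$ are $O(h_b(n))$, so the next bound suffices.

\medskip\noindent\emph{The term $h_b(n)$.}
Let $n_0$ be a large constant, and take $c_1\le1/(n_0\rho_0)$. If $n<n_0$, then $\rho\ge\rho_0$ and $h_b(n)\lesssim n\psi(\rho)\lesssim\E T$. So assume that $n\ge n_0$.

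We have $\E\theta_{\hj}\le\epsilon+\E\theta_*\le C/n$. Call an arm good if $\theta_j\le2C/n$. Then $\hj$ is good with probability at least $1/2$, while $p\lesssim n^{-b}$ and $p_1\lesssim pg/n$.

If $b\ge1$, take $g=\lceil\sqrt n\rceil\le R$. Then $p/m_g\le1/4$, and Theorem~\ref{thm:basic}(ii) gives
\[
\E T\gtrsim n^b\min\{\sigma(g),\sqrt n\}\asymp h_b(n).
\]
If $b<1$, take $g=\lceil cn\rceil$ with $c$ so small that $p/m_g\le1/4$. By stochastic monotonicity, an arm with fewer than $g$ pulls is good with posterior probability at most $p/m_g$. So $\hj$ is pulled at least $g$ times with probability at least $1/4$, and $\E T\gtrsim n=h_b(n)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:exponent} and Corollaries \ref{cor:seq} and \ref{cor:bpb}}\label{app:regret}

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{as:tail}, for each fixed integer $k\ge0$ and $r\to\infty$,
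\[
\E\{\theta^k(1-\theta)^r\}\sim Ab\,\Gamma(b+k)\,r^{-b-k}.
\]
Consequently,
\[
m_r\sim A\Gamma(b+1)r^{-b},\qquad \Prob(X_j(r)\le k)\sim B_km_r,\qquad r\bar\theta(r,k)\to b+k .
\]
Moreover $\sigma(r)\sim rm_r/(1-b)$ if $b<1$, $\sigma(r)\sim A\log r$ if $b=1$, and $\sigma(r)$ converges if $b>1$. Under \eqref{eq:regime}, $R\,\E\theta_*\to\Gamma(1+1/b)\{\Gamma(b+1)/\Lambda\}^{1/b}$.
\end{lemma}

\begin{proof}
The functions $y\mapsto r^bF(y/r)$ converge to $Ay^b$ and are at most $Cy^b$. The integrand $y^k(1-y/r)_+^r$ converges locally uniformly to $y^ke^{-y}$ and is bounded by it. This gives the first claim. The statements on $m_r$, $\bar\theta$ and $\sigma$ follow at once. So does $\Prob(X_j(r)=i)/m_r\to\Gamma(b+i)/\{\Gamma(b)\,i!\}$, and these limits sum to $B_k$ over $i\le k$. Finally, dominated convergence gives
\[
R\,\E\theta_*=\int_0^R\{1-F(y/R)\}^K\,dy\to\int_0^\infty e^{-\Lambda y^b/\Gamma(b+1)}\,dy .\qedhere
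\]
\end{proof}

In Algorithm~\ref{alg:screen}, truncate the initial run of successes in each row at length $r$. Let $j(r)$ be the activated arm with the longest truncated run. Ties are broken by index, and $j(r)=1$ if no arm is activated.

\begin{lemma}\label{lem:run}
Suppose that Assumption~\ref{as:tail} holds and $K\lambda m_R\ge c_0>0$. For each integer $k\ge1$ and $1\le r\le R$, we have $\E\theta_{j(r)}^k\le C(\pi,k,c_0)\,r^{-k}$.
\end{lemma}

\begin{proof}
Let $\tau$ be the length of the longest truncated run, with $\tau=0$ if no arm is activated. Condition on the activations and on the truncated run lengths of the activated arms. By Lemma~\ref{lem:moments}, the conditional $k$th moment of $\theta_{j(r)}$ is $O((1+\tau)^{-k})$. For integers $1\le t\le r$,
\[
\Prob(\tau<t)=(1-\lambda m_t)^K\le\exp(-c_0m_t/m_R)\le\exp\{-cc_0(r/t)^b\}.
\]
So all moments of $r/(1+\tau)$ are bounded.
\end{proof}

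\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In this proof constants may also depend on $L$, $\Lambda$ and $\ell$. By Lemma~\ref{lem:moments}, it suffices to show that the optimal value of $R\,\E\theta_{\hj}$ tends to $b+\sum_ke^{-\min(L,\Lambda)B_k}$.

\medskip\noindent\emph{Lower bound.}
Fix $k$, call an arm good if $X_j(R)\le k$, and take $g=\lceil R/\log^2R\rceil$. Then $p\sim B_km_R$ and $p/m_g\to0$. Since $b\ge1$, we have $\sigma(g)\sim\sigma(R)=O(\log R)$, so $pT_0/\sigma(g)\to LB_k$. The entries of a row are exchangeable, so $p_1\le pkg/R$ and $p_1T_0=O(1/\log R)$.

Theorem~\ref{thm:basic}(iii) applies to all three sets of policies, and gives $\liminf\Prob(X_{\hj}(R)>k)\ge e^{-LB_k}$. In addition, no arm at all is good with probability $(1-p)^K\to e^{-\Lambda B_k}$. Hence
\[
\liminf\Prob(X_{\hj}(R)>k)\ge e^{-\min(L,\Lambda)B_k}.
\]
The recommendation is a function of the rows and of independent randomness. Conditioning on both gives
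\[
\E\theta_{\hj}=\E\,\bar\theta\big(R,X_{\hj}(R)\big)=\bar\theta(R,0)+\sum_{k=0}^{R-1}\{\bar\theta(R,k+1)-\bar\theta(R,k)\}\,\Prob(X_{\hj}(R)>k).
\]
The terms are nonnegative, so Lemma~\ref{lem:moments} and Fatou's lemma give the lower bound.

\medskip\noindent\emph{Upper bound with an expected budget.}
Run Algorithm~\ref{alg:screen} with a fixed $\ell<L$, $J=1$ and $g=\lceil R(\log R)^{-1/(2b)}\rceil$. Since $h(R)\gtrsim R\log R$,
\[
\E T\le\frac{\ell}{m_R}\{\sigma(g)+m_gR\}\le\ell h(R)+O\big(R\sqrt{\log R}\big)\le(1-\eta)T_0
\]
for some $\eta>0$ and all large $R$. Also $K\lambda m_R\to\ell'=\min(\ell,\Lambda)$.

Let $Y$ be the smallest posterior mean of $\theta_j$ at the end, so that $\E\theta_{\hj}=\E Y$. As $g=o(R)$, exchangeability gives $\Prob(X_j(g)=0,\,X_j(R)\le k)\sim B_km_R$. So the probability that no arm is pulled $R$ times with at most $k$ failures tends to $e^{-\ell'B_k}$. It follows that
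\[
\limsup\Prob(RY>y)\le e^{-\ell'B_k}\qquad\text{for }y>b+k .
\]
The data determine $j(R)$, so $\E Y^2\le\E\theta_{j(R)}^2\lesssim R^{-2}$ by Jensen's inequality and Lemma~\ref{lem:run}. Thus $\Prob(RY>y)\le\min(1,C/y^2)$. Integrating over $y$ with the reverse Fatou lemma gives
\[
\limsup R\,\E Y\le b+\sum_{k\ge0}e^{-\ell'B_k}.
\]
Let $\ell\uparrow L$ to finish cases (i) and (ii).

\medskip\noindent\emph{Upper bound with a hard budget.}
Run the same policy, but abort before any batch that would exceed $T_0$. By the Chernoff bound, a sum of independent variables in $[0,v]$ with mean at most $(1-\eta)T_0$ exceeds $T_0$ with probability at most $\exp\{-\eta^2T_0/(2v)\}$. Recall that $T_0\gtrsim R\log R$.

Taking $v=g$ shows that an abort within the first $g$ batches has probability $o(1/R)$. In that case recommend any arm. Taking $v=R$ shows that an abort at any time has probability at most $R^{-c}$. If it happens after the first $g$ batches, recommend $j(g)$. By Lemma~\ref{lem:run} and the Cauchy--Schwarz inequality, this adds $O(R^{-c/2}/g)=o(1/R)$ to $\E\theta_{\hj}$. Case (iii) follows.
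\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
Put $n=\{AT_0/\sigma(T_0)\}^{1/b}$. By Lemma~\ref{lem:moments}, $h(\lceil tn\rceil)\sim T_0t^b/\Gamma(b+1)$ for each fixed $t>0$. Hence $R/n\to\infty$. Also $K/n^b\to\infty$, so $n\,\E\theta_*\to0$.

For the upper bound, apply Theorem~\ref{thm:exact} with $\lceil tn\rceil$ batches. Log-convexity of $\Gamma$ gives $\Gamma(b+1)B_k\ge k^b$, so
\[
\limsup n\cdot\BSR^*\le\frac1t\Big\{b+\sum_{k\ge0}e^{-(k/t)^b}\Big\}\le\frac{b+1}t+\Gamma\Big(1+\frac1b\Big).
\]
Let $t\to\infty$.

For the lower bound, fix $y>0$, call an arm good if $\theta_j\le y/n$, and take $g=\lceil n/\log^2n\rceil$. Then $pT_0/\sigma(g)\to y^b$, $p/m_g\to0$ and $p_1T_0\le pT_0gy/n\to0$. Theorem~\ref{thm:basic}(iii) gives $\liminf\Prob(n\theta_{\hj}>y)\ge e^{-y^b}$. Integrate over $y$ with Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
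Here $R\,\E\theta_*\to0$.

\medskip\noindent\emph{Upper bounds.}
For $b\ge1$, Theorem~\ref{thm:exact} gives the excess $\sum_ke^{-LB_k}$, which is $O(e^{-L})$ for $L\ge1$.

For $b<1$, run Algorithm~\ref{alg:screen} with $g=R$ and fixed $J$ and $\ell\ge1$. Suppose that no arm becomes $R$-qualified, and consider the last cap that removed an arm. Either there is none, and no activated arm has a row free of failures. Or it is the $i$th cap, and none of the $N_i$ arms kept there has such a row. So this event has probability at most
\[
e^{-\ell}+\sum_{i=1}^{J-1}(1-m_R/m_{r_i})^{N_i}\le Je^{-\ell}+o(1),
\]
because $m_R/m_{r_i}\to(i/J)^b$. Outside this event the smallest posterior mean $Y$ equals $\bar\theta(R,0)$. The data determine $j(\lceil R/J\rceil)$, so Lemma~\ref{lem:run} bounds every moment of $RY$, uniformly in $\ell\ge1$. For each integer $k\ge2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
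\limsup R\,\E\theta_{\hj}\le b+C(\pi,J,k)\,e^{-(1-1/k)\ell}.
\end{equation}

If $J=1$, the policy is peer-independent and costs $\ell h(R)$, so we may take $\ell=L-1$. For general $J$, put $I=\int_0^1\phi(t)\,dt$ and $r_J=R$. Since $\phi$ is decreasing,
\[
\E T\le\frac{\ell\sigma(r_1)}{m_R}+\sum_{i=1}^{J-1}N_i(r_{i+1}-r_i)\le R\Big\{\frac{\ell J^{b-1}}{1-b}+\ell I+1+o(1)\Big\}.
\]
As $T_0\sim LR/(1-b)$, we may take $\ell=(L-1)/\{J^{b-1}+(1-b)I\}$. The upper bounds follow from \eqref{eq:holder} by choosing first $J$ and $k$, and then $L$, large.

\medskip\noindent\emph{Lower bounds.}
Fix $\delta\in(0,1/4)$, and put $d=\lfloor\delta R\rfloor$ and $R'=R-d$. Let $G$ be the event that no arm becomes $R'$-qualified. Every final posterior mean of $\theta_j$ is at least $\bar\theta(R,0)$. On $G$, every one is at least $\min\{\bar\theta(R',0),\bar\theta(R,1)\}$. By Lemma~\ref{lem:moments},
\[
R\cdot\BSR-b\ge\min(1,b\delta)\,\Prob(G)-o(1).
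\]
It therefore suffices to prove that $\liminf\Prob(G)\ge e^{-\kappa(\delta)L}$, where $\kappa(\delta)\to\kappa$ as $\delta\to0$.

For $d<r<R'$, call an arm \emph{viable} after batch $r$ if it has had at least $r-d$ pulls and no failure. No other arm can still become $R'$-qualified. A viable arm has had at most $r$ pulls. So the conditional probability that its first $R'$ entries are successes is at most $u_r=m_{R'}/m_r$, independently over the arms.

\emph{General policies, $b<1$.} Let $V_r$ be the number of viable arms after batch $r$. By Jensen's inequality,
\[
\Prob(G)\ge\E(1-u_r)^{V_r}\ge(1-u_r)^{\E V_r}.
\]
Each arm counted in $V_r$ is pulled at least $r-d$ times, so $\sum_rV_r\le T$. Hence
\[
T_0\ge\log\frac1{\Prob(G)}\sum_{d<r<R'}\frac1{-\log(1-u_r)}.
\]
We have $u_r\to t^b$ when $r/R'\to t$. By Fatou's lemma, the sum is at least $(1-o(1))R'\int_{\delta/(1-\delta)}^1\phi(t)\,dt$. Since $T_0\sim LR/(1-b)$, we may take
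\[
\kappa(\delta)=\Big\{(1-b)(1-\delta)\int_{\delta/(1-\delta)}^1\phi(t)\,dt\Big\}^{-1}.
\]

\emph{General policies, $b\ge1$.} Take $g=\lceil R/\log^2R\rceil$ and $r=d+g$, so that every viable arm is $g$-qualified. Let $V$ be the sum, over the viable arms, of the conditional probabilities that $X_j(R')=0$. By Theorem~\ref{thm:basic}(i), and by conditioning at the moment when an arm qualifies,
\[
\E V\le\frac{T_0}{h(g)}\cdot\frac{m_{R'}}{m_g}=\frac{T_0m_{R'}}{\sigma(g)}\to L(1-\delta)^{-b}.
\]
Moreover $\Prob(G)\ge\E e^{-V/(1-u_r)}\ge e^{-\E V/(1-u_r)}$, and $u_r\to\{\delta/(1-\delta)\}^b$. So we may take $\kappa(\delta)=\{(1-\delta)^b-\delta^b\}^{-1}$. This case covers all three classes.

\emph{Peer-independent policies, $b<1$.} The arms become $R'$-qualified independently, with a common probability $u\le m_{R'}\to0$. By Theorem~\ref{thm:basic}(i), $Ku\le T_0/h(R')\to L/(1-\delta)$. As $\Prob(G)=(1-u)^K$, we may take $\kappa(\delta)=1/(1-\delta)$.
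\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bpb}]
Apply Lemma~\ref{lem:swap} with $x=1$ and $d=\sqrt{n_K/(2R)}$. Alternative (II) contradicts $T_{\rm top}\le2R$. Hence $1-\BPB\ge\Prob(\cD)/4\gtrsim\sqrt{n_K/R}$.

For the upper bound we may assume that $R\ge2n_K$. By Lemma~\ref{lem:race}, the independent version of Algorithm~\ref{alg:race} on all arms, with $n=n_K$ and $H\in(R/2,R]$, has $\BSR\lesssim1/R$. Let $\Delta$ be the gap between the two best arms. For $z\le1/n_K$ and $b\ge1$,
\[
\Prob(\Delta\le z)\lesssim K^2\int_0^1u^{b-1}z(u+z)^{b-1}e^{-cKu^b}\,du\lesssim n_Kz .
\]
Markov's inequality now gives $1-\BPB\lesssim n_Kz+1/(Rz)$. Take $z=(n_KR)^{-1/2}$.
\end{proof}

\end{document}
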